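# On the strength of two-slope facets of master cyclic group polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaled MIR and two-step MIR facets of Dash and Günlük (2006) are two-slope facets of Gomory's master cyclic group polyhedron $P(n,r)$. In this paper we determine how well all two-slope facets of $P(n,r)$, under all scalings, approximate it. When $n$ is prime, the approximation factor is $\Theta(n^{1/4})$ for every right-hand side $r$. For general $n$ it is $O(n^{1/3}\log^6 n)$, and it is at least $n^{1/3}/16$ for some $r$ when $n$ is a cube or a power of two. Both upper bounds use only one two-slope facet for each facet to be approximated.

## 1 Introduction

Many general-purpose cutting planes for integer programs come from facets of the *master cyclic group polyhedron* of Gomory [9],

$$P(n,r)=conv\Big\{w\in Z_+^{n-1}\ :\ \sum_{x=1}^{n-1}x\,w_x\equiv r \pmod n\Big\},$$

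where $0<r<n$. A basic tool for constructing such facets is the two-slope theorem of Gomory and Johnson [10].

Dash and Günlük [5] obtain two-slope facets from a mixed-integer set with three variables, and multiply their number by scaling the defining equation. They observe that the resulting MIR and two-step MIR facets include the ones ranked highest in experiments with small $n$. Kianfar and Fathi [11] allow any number of rounding steps, and their functions also have two slopes.

In this paper we ask how much any such extension can achieve. Let $T(n,r)$ be the set of non-negative vectors that satisfy *all* two-slope facets of $P(n,r)$, under *all* scalings (see Definition 1). Following Goemans [8], we measure the strength of this relaxation by

$$\gamma(n,r)=\min\{K>0\ :\ K\cdot T(n,r)\subseteq P(n,r)\}.$$

This is the worst ratio between the minima of a non-negative objective over $P(n,r)$ and over $T(n,r)$. We prove the following, where $C$ is an absolute constant.

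a. If $n$ is prime, then $n^{1/4}/1200\le\gamma(n,r)\le Cn^{1/4}$ for every $r$ (Theorems 5 and 13).

b. For all $n$ and $r$, $\gamma(n,r)\le Cn^{1/3}\log^6 n$. If $n\ge8$ is a cube or a power of two, then $\gamma(n,r)\ge n^{1/3}/16$ for some $r$ (Theorem 14 and Corollary 4).

For prime $n$, the facets in [5] alone leave a factor $\Omega(n/\log n)$, see Section 2.3. Further two-slope facets of $P(n,r)$ therefore reduce this factor to the order of $n^{1/4}$, and no lower.

The closest earlier results concern the infinite group problem. Basu, Hildebrand and Molinaro [3] show that, for a rational right-hand side, every continuous minimal function is a uniform limit of two-slope extreme functions. Köppe and Zhou [12] show that every facet of $P(n,r)$ is the restriction of a two-slope extreme function. Both constructions place breakpoints on a finer grid, that is, in a larger cyclic group. Our results quantify the loss when the group is not enlarged. Theorem 3 also shows that enlarged groups of order $\Omega(n^2)$ can be necessary to achieve a constant factor. Worst-case comparisons for multi-row intersection cuts appear in [1, 2]. We know of no earlier bounds on the growth of $\gamma(n,r)$.

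The rest of this section contains definitions and basic facts. We prove the lower bounds in Section 2. In Section 3 we construct two-slope facets from semigroups, and in Section 4 we find suitable scaling parameters. We combine these tools in Section 5 to obtain the upper bounds.

### 1.1 Two-slope facets

Let $Z_n$ be the group of integers modulo $n$. We write $\|s\|$ for the distance from a real number $s$ to the nearest integer. A *cost function* is a function $c:Z_n\to R_+$ with $c(0)=0$ and $c(x+y)\le c(x)+c(y)$ for all $x,y$. A cost function $\eta$ is *minimal* if

$$\eta(x)+\eta(r-x)=1\quad\text{for all }x\in Z_n.$$

In particular, $\eta(r)=1$ and $\eta\le1$. Gomory [9] proved that $P(n,r)$ is described by $w\ge0$ and its non-trivial facets $\sum_x\eta(x)w_x\ge1$, and that these facets are given by the extreme points $\eta$ of the set of minimal functions. We identify a facet with its function.

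**Definition 1** *A minimal function $\eta$ is a* two-slope facet *if there is a generator $u$ of $Z_n$ such that $\eta(x+u)-\eta(x)$ takes only two values as $x$ ranges over $Z_n$.*

The choice $u=1$ gives the usual two-slope functions with breakpoints at multiples of $1/n$. Allowing any generator accounts for scaling. This includes scaling by an integer that is not coprime to $n$, since every generator of a quotient of $Z_n$ is the image of a generator of $Z_n$. For the same reason, a two-slope facet for a quotient of $Z_n$ pulls back to a two-slope facet for $Z_n$. All facets in [5, Theorems 21–23] satisfy Definition 1.

Part (b) of the next lemma is the finite form of the two-slope theorem, and justifies the name.

**Lemma 2** *Let $\eta$ and $u$ be as in Definition 1, and let $h=\eta(u)+\eta(-u)$. Then $0<h\le2$, and*

*a. $\eta(x)+\eta(y)-\eta(x+y)$ is an integral multiple of $h$ for all $x,y$;*

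*b. $\eta$ is a facet of $P(n,r)$.*

**Proof.** As $r$ is a multiple of both $u$ and $-u$, we have $0<\eta(u),\eta(-u)\le1$. Taking $x=0$ and $x=-u$ shows that the two values in Definition 1 are $\eta(u)$ and $-\eta(-u)$. They differ by $h$, so $\eta(ju)\equiv j\eta(u)\pmod h$ for all $j\ge0$. This gives (a).

For (b), let $\xi$ be a minimal function for which every subadditivity constraint that is tight for $\eta$ is also tight. Then $\xi(x+u)-\xi(x)$ equals $\xi(u)$ where $\eta$ increases, and $-\xi(-u)$ where $\eta$ decreases. These differences sum to zero, which fixes the ratio of $\xi(u)$ to $\xi(-u)$. Hence $\xi$ is a multiple of $\eta$, and $\xi(r)=1$ gives $\xi=\eta$. ∎

### 1.2 Scaled MIR facets

Let $t$ be an integer with $tr\not\equiv0\pmod n$. The *$t$-scaled MIR facet* is $f^t(x)=\min\{v/b,\ (1-v)/(1-b)\}$, where $v$ and $b$ are the fractional parts of $tx/n$ and $tr/n$. It is a two-slope facet, and

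$$f^t(x)\le\min\Big\{1,\ \frac{\|tx/n\|}{\|tr/n\|}\Big\}.\tag{1}$$

## 2 Lower bounds

If $c\cdot w\ge1$ is valid for $P(n,r)$ and $\bar w\in T(n,r)$, then $\gamma(n,r)\ge1/(c\cdot\bar w)$. Both of our examples exploit the number $h$ in Lemma 2. If $h$ is small, then many multiples of $u$ have small coefficients, and one of them gives a shortcut to $r$. If $h$ is large, then Lemma 2(a) forces other coefficients to be large.

### 2.1 Groups of composite order

The first example also applies to facets of larger groups, so we state it in that form.

**Theorem 3** *Let $q\ge2$ divide $n$, let $k$ be a positive integer with $kq^3\le n$, and let $r=q\lfloor n/(2q)\rfloor$. There are a valid inequality $c\cdot w\ge1$ for $P(n,r)$ and a point $\bar w\ge0$ with $c\cdot\bar w\le8/q$ such that*

$$\sum_{x=1}^{n-1}\tilde\eta(k'x)\,\bar w_x\ge1$$

*for every $k'\in\{1,\dots,k\}$ and every two-slope facet $\tilde\eta$ of $P(k'n,k'r)$. In particular, $\gamma(n,r)\ge q/8$.*

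**Proof.** Let $L=n/q\ge4$ and $A=\{x\in Z_n: x\equiv1 \pmod q\}$, so that $|A|=L$. Define

$$(c_x,\ \bar w_x)=\begin{cases}(1/\lfloor L/2\rfloor,\ kq)&\text{if }x=\pm q,\\ (1/q,\ 2/L)&\text{if }x\in A,\\ (1,\ 0)&\text{otherwise.}\end{cases}$$

To check validity, it suffices to consider representations of $r$ as a sum of elements of $A\cup\{q,-q\}$. The number of terms from $A$ is a multiple of $q$. If it is positive, these terms cost at least 1. If it is zero, at least $\lfloor L/2\rfloor$ terms $\pm q$ are needed. So $c\cdot w\ge1$ is valid. As $\lfloor L/2\rfloor\ge L/3$,

$$c\cdot\bar w\le 6kq^2/n+2/q\le8/q.$$

Let $u$ and $h$ be associated with $\tilde\eta$ as in Lemma 2, and let $\eta(x)=\tilde\eta(k'x)$ for $x\in Z_n$. Then $\eta$ is a cost function, $\eta(r)=1$ and $\eta(u)\le kh$. As $r$ is a multiple of $q$, we have $\eta(q)>0$. Lemma 2(a) therefore gives $\eta(q)+\eta(-q)\ge h$.

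Since $u$ is coprime to $q$, there is a $j\in\{0,\dots,q-1\}$ with $ju\equiv-2\pmod q$. The map $y\mapsto r-ju-y$ permutes $A$, and

$$1=\eta(r)\le j\eta(u)+\eta(y)+\eta(r-ju-y).$$

Averaging over $y\in A$ gives

$$1\le kq\big(\eta(q)+\eta(-q)\big)+\frac2L\sum_{y\in A}\eta(y)=\eta\cdot\bar w.\qquad∎$$

**Corollary 4** *If $n\ge8$ is a cube or a power of two, then $\gamma(n,r)\ge n^{1/3}/16$ for some $r$.*

**Proof.** Such an $n$ has a divisor $q\ge2$ with $n^{1/3}/2\le q\le n^{1/3}$. ∎

### 2.2 Groups of prime order

When $n$ is prime we replace the coset $A$ by two intervals.

**Theorem 5** *If $n$ is prime, then $\gamma(n,r)\ge n^{1/4}/1200$ for every $r$.*

**Proof.** Let $k=\lceil n^{1/4}\rceil$ and $M=k^2$. As $\gamma(n,r)\ge1$, we can assume $k\ge7$. Then $k^4/2<n\le k^4$ and $n>24M$. Automorphisms of $Z_n$ preserve Definition 1, so we can also assume $r=3M$. Define the sets of integers

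$$A=[2M,\,3M-1]\cup[4M,\,8M],$$

$$D=\{3M-1-ik:0\le i<k\}\cup\{4M+ik:0\le i\le4k\}.$$

Then $D\subseteq A$ and $|D|=5k+1$. For each $x\in A$ there is a $z\in D$ with $0\le z-x<k$.

*The inequality.* Let $c_{-1}=1/M$, let $c_x=8M/n$ for $x\in A$, and let $c_x=1$ otherwise. Consider an integral point $w$ of $P(n,r)$ supported on $A\cup\{-1\}$, and let $s$ be the integer $\sum_{x\in A}xw_x$. Then $s-w_{-1}\equiv3M\pmod n$.

- If $s-w_{-1}>3M$, then $s\ge n$, and so $\sum_{x\in A}w_x\ge n/(8M)$.
- If $s-w_{-1}<3M$, then $w_{-1}\ge n-3M\ge M$.
- If $s-w_{-1}=3M$, then $w_{-1}\ge M$, because no sum of elements of $A$ lies in $[3M,4M-1]$.

Therefore $c\cdot w\ge1$ is valid for $P(n,r)$.

*The point.* Let $\bar w$ be the coefficient vector of the linear form

$$\Phi(\eta)=k\,\eta(-1)+k\,\eta(4M)+\sum_{z\in D}\eta(z)+\frac1k\sum_{x=4M}^{6M-1}\eta(x).$$

It has total weight $8k+1$ on $A$, so

$$c\cdot\bar w=\frac1k+\frac{8M(8k+1)}n\le\frac{132}k.$$

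We show that $\Phi=\Phi(\eta)\ge1/9$ for every two-slope facet $\eta$. Then $9\bar w\in T(n,r)$ and $\gamma(n,r)\ge k/1188$. We can assume $\Phi\le1/2$. Let $u$ and $h$ be as in Lemma 2, and let $\delta=\eta(-1)$.

*Step 1: $1\le\Phi+kh$.* Every integer $x$ in $[2M,3M-1]\cup[4M,4M(k+1)]$ is the sum of one element of $D$, at most $k$ copies of $-1$ and at most $k$ copies of $4M$. Hence $\eta(x)\le\Phi$ for all these $x$.

By Dirichlet's approximation theorem, $\|ju/n\|\le1/k$ for some $j\in\{1,\dots,k\}$. As $ju\ne0$ in $Z_n$, we have $ju=\pm v$ for an integer $v$ with $1\le v\le n/k\le kM$. Both $\eta(v)$ and $\eta(-v)$ are at most $kh$. If $v\le M$, then $\eta(r-v)\le\Phi$. Otherwise $\eta(r+v)\le\Phi$. In both cases $1=\eta(r)\le\Phi+kh$.

*Step 2: $kh\le8\Phi$.* This is immediate if $\delta>h/4$, so assume $\delta\le h/4$. From $1=\eta(3M)\le\eta(4M)+M\delta$ and $\Phi\le1/2$ we get $\delta\ge1/(2M)$. As $h\le2$, the integer $i=\lceil h/(4\delta)\rceil$ satisfies $i\le M$ and $h/4\le i\delta\le h/2$.

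By Lemma 2(a), $\eta(x)-\eta(x+i)\equiv i\delta\pmod h$. Therefore

$$\eta(x)+\eta(x+i)\ge|\eta(x)-\eta(x+i)|\ge h/4\quad\text{for all }x.$$

Summing over $x=4M,\dots,5M-1$ gives $2\sum_{x=4M}^{6M-1}\eta(x)\ge Mh/4$, and hence $\Phi\ge kh/8$.

The two steps together give $1\le9\Phi$. ∎

### 2.3 Comparison with two-step MIR facets

Theorems 21–23 of [5] give at most $n^2$ facets. For comparison, we note that a routine counting argument shows any family of this size to be much weaker than $T(n,r)$.

Let $n$ be a large prime and $s=\lceil17\ln n\rceil$. After an automorphism, $r=6s+1$. Form a set $A$ by choosing $i$ or $r-i$ at random, independently for $i=2s+1,\dots,3s$. For each facet $\eta$, the sum $\sum_{x\in A}\eta(x)$ has mean $s/2$. By Hoeffding's inequality it is below $s/4$ with probability at most $e^{-s/8}<n^{-2}$. So for some $A$, the point with entries $4/s$ on $A$ and zero elsewhere satisfies the whole family.

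No sum of elements of $A$ equals the integer $r$, so every solution supported on $A$ has at least $n/(4s)$ terms. The entries of our point sum to 4. The family therefore leaves a factor of at least $n/(16s)$.

## 3 Two-slope facets from semigroups

In this section we turn a valid inequality whose coefficients are linear modulo 1 into a two-slope facet. We start with an example.

**Example 6** *The semigroup generated by $4,5,6$ contains all non-negative integers except $1,2,3,7$. Its least elements in the residue classes $1,\dots,10$ modulo $11$ are*

$$12,\ 13,\ 14,\ 4,\ 5,\ 6,\ 18,\ 8,\ 9,\ 10.$$

*Dividing by $18$ gives a minimal function for $P(11,7)$. The generators $5$ and $6$ sum to $11$, and each step in the direction $u=5$ changes the function by $5/18$ or $-6/18$. This is the $9$-scaled two-step MIR facet with $\Delta=3$ in [5, Theorem 23].*

The connection between such residue lists and subadditivity is due to Kunz [13]. The maximality argument below adapts the proof of Fröberg, Gottlieb and Häggkvist [7] that a numerical semigroup which is maximal among those avoiding a given odd number is symmetric.

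**Lemma 7** *Let $t$ be an even integer and $u$ a generator of $Z_n$, and assume that the fractional part $\alpha$ of $tu/n$ is positive. For $x\ne0$, let $a(x)>0$ satisfy $a(x)\equiv tx/n\pmod1$. Let $R_0>2$, and assume that*

$$r=x_1+\dots+x_k+ju\quad\Rightarrow\quad\sum_{i=1}^ka(x_i)+\max\{j\alpha,\ j(\alpha-1)\}\ge R_0\tag{2}$$

*for all $k\ge0$, all non-zero $x_i\in Z_n$ and all $j\in Z$. Then there is a two-slope facet $\eta$ of $P(n,r)$ with*

$$\eta(x)\le\frac{2a(x)}{R_0}\ \text{ for }x\ne0,\qquad\eta(u)\le\frac{2\alpha}{R_0},\qquad\eta(-u)\le\frac{2(1-\alpha)}{R_0}.$$

**Proof.** Consider the group

$$\Gamma=\{(x,s)\in Z_n\times R\ :\ s\equiv tx/n\pmod1\},$$

and call $s$ the *height* of $(x,s)$. Let $S_0\subseteq\Gamma$ be the monoid generated by $(u,\alpha)$, $(-u,1-\alpha)$ and the elements $(x,a(x))$. It contains $(0,1)$. By (2), the least $s_0$ with $(r,s_0)\in S_0$ is at least $R_0$.

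If $2x=0$ in $Z_n$, then $tx/n$ is an integer because $t$ is even. Hence $(0,1)\notin2\Gamma$. At least one of $(r,s_0-1)$ and $(r,s_0-2)$ therefore lies outside $2\Gamma$. Call it $F=(r,f)$. Then $F\notin S_0$ and $f\ge R_0-2>0$.

Let $S$ be maximal among the submonoids of $\Gamma$ that contain $S_0$, avoid $F$, and have positive height at all non-zero elements. We claim that

$$\text{for each }y\in\Gamma,\text{ exactly one of }y\text{ and }F-y\text{ lies in }S.\tag{3}$$

They cannot both lie in $S$. Suppose that neither does. By symmetry, assume that $y$ has height at least $f/2$. Maximality gives $F=iy+z$ for some $z\in S$ and integer $i\ge0$. Neither $F$ nor $F-y$ is in $S$, so $i\ge2$. Comparing heights shows that $i=2$ and that $z$ has height zero. Then $z=0$ and $F\in2\Gamma$, a contradiction.

Let $\psi(x)=\min\{s:(x,s)\in S\}$. This is a cost function with $\psi(x)\le a(x)$, $\psi(u)\le\alpha$ and $\psi(-u)\le1-\alpha$. As $(0,1)\in S$, an element $(x,s)$ of $\Gamma$ lies in $S$ if and only if $s\ge\psi(x)$. Applying (3) to $(x,\psi(x))$ and to $(x,\psi(x)-1)$ gives

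$$\psi(x)+\psi(r-x)=f+1.$$

So $\eta=\psi/(f+1)$ is minimal. The stated bounds follow from $f+1\ge R_0-1\ge R_0/2$.

Finally, $\psi(x+u)-\psi(x)$ lies in $[\alpha-1,\alpha]$ by subadditivity and is congruent to $\alpha$ modulo 1. It therefore equals $\alpha$ or $\alpha-1$. ∎

## 4 Choosing the scaling parameter

We next find a scaling that sends elements of small cost close to zero. For general $n$ we use a weighted form of Bogolyubov's Fourier argument [4], and lose logarithmic factors.

**Lemma 8** *Let $c$ be a cost function on $Z_n$, let $\ell\ge\log_2(2n)$ be an integer, let $\tau>0$, and let $\beta=2\ell^2/\tau$.*

*a. If a subgroup $H$ contains an element of cost at least $\tau$, then there is an integer $t$ such that $\|tx/n\|\le\beta c(x)$ for all $x\in H$, and $tx\ne0$ for some $x\in H$.*

*b. If $c(b)+c(b')\ge\tau$ whenever $b-b'=r$, then there is an integer $t$ such that $\|tx/n\|\le\beta c(x)$ for all $x\in Z_n$, and $\|tr/n\|>1/4$.*

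**Proof.** In case (b), let $H=Z_n$. Each character of $H$ has the form $\chi(x)=\exp(2\pi\mathrm{i}\,tx/n)$ for an integer $t$. Define

$$\phi(x)=e^{-\beta c(x)},\qquad W=\sum_{x\in H}\phi(x)\ge1,\qquad\hat\phi(\chi)=\sum_{x\in H}\phi(x)\chi(x).$$

Call $\chi$ *large* if $|\hat\phi(\chi)|\ge W/2$. Subadditivity gives $\phi(z+x)\ge(1-\beta c(x))\phi(z)$. Hence, for $x\in H$,

$$|1-\chi(x)|\,|\hat\phi(\chi)|\le\sum_{z\in H}|\phi(z)-\phi(z+x)|=2\sum_{z\in H}\max\{0,\phi(z)-\phi(z+x)\}\le2\beta c(x)W.$$

As $|1-\chi(x)|\ge4\|tx/n\|$, every large character satisfies $\|tx/n\|\le\beta c(x)$ on $H$. We also note that $n^{2\ell}e^{-\beta\tau}\le(2/e)^{2\ell^2}<1/2$.

(a) Let $y\in H$ have cost at least $\tau$. By orthogonality and subadditivity,

$$\sum_\chi\hat\phi(\chi)^\ell\,\overline{\chi(y)}=|H|\sum_{x_1+\dots+x_\ell=y}\ \prod_i\phi(x_i)\le n^\ell e^{-\beta\tau}<\frac12.$$

The trivial character contributes $W^\ell$ to the left-hand side. The characters that are not large contribute at most $n(W/2)^\ell\le W^\ell/2$ in absolute value. So some non-trivial character is large.

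(b) In the same way,

$$\sum_\chi|\hat\phi(\chi)|^{2\ell}\,\mathrm{Re}\,\chi(r)=n\sum\prod_{i=1}^\ell\phi(x_i)\phi(x_i')\le n^{2\ell}e^{-\beta\tau}<\frac12,$$

where the middle sum is over the solutions of $\sum_ix_i-\sum_ix_i'=r$. The trivial character and the characters that are not large together contribute at least $W^{2\ell}/2\ge1/2$. So some large character has $\mathrm{Re}\,\chi(r)<0$, which means that $\|tr/n\|>1/4$. ∎

For prime $n$ the logarithms can be avoided. Let $lB$ denote the set of sums of $l$ elements of a set $B$. We use the case $d=5$ of [14, Theorem 1.21], specialized to groups of prime order.

**Theorem 9** *(Tao and Vu [14]) There is a positive integer $C_0$ with the following property. Let $n$ be prime, let $B\subseteq Z_n$ be non-empty, and let $l\ge1$ satisfy $lB\ne Z_n$ and $l^5|B|\ge C_0|lB|$. Then there are $v_1,\dots,v_d\in Z_n$ with $d\le4$, and integers $N_i\ge0$ with $\prod_i(2N_i+1)\le|lB|$, such that $lB$ is contained in a translate of $\{\sum_ia_iv_i:a_i\in Z,\ |a_i|\le C_0N_i\}$.*

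**Lemma 10** *There is an absolute constant $\beta_0\ge1$ such that the following holds for all sufficiently large primes $n$. If $c$ is a cost function with $c(r)\ge1$ and $K\ge n^{1/4}$, then there is a $t\not\equiv0\pmod n$ such that $\|tx/n\|\le\beta_0c(x)$ whenever $c(x)\le1/K$.*

**Proof.** Let $\beta_0=2(64C_0)^4$, $B=\{x:c(x)\le1/K\}$ and $l=\lfloor K/(2\beta_0)\rfloor$. For large $n$ we have $l\ge K/(4\beta_0)$ and $l^5\ge C_0n$.

A sum of $\beta_0$ elements of $lB$ has cost at most $1/2$, and so differs from $r$. The Cauchy–Davenport theorem gives $\beta_0(|lB|-1)+1<n$. Hence $|lB|<2n/\beta_0$ for large $n$.

Apply Theorem 9 and let $M_i=64C_0(2N_i+1)$. Then $\prod_iM_i<n$. By the pigeonhole principle, there is a $t\not\equiv0$ with $\|tv_i/n\|\le1/M_i$ for all $i$. As $0\in lB$, each $y\in lB$ equals $\sum_ia_iv_i$ with $|a_i|\le2C_0N_i$. Therefore $\|ty/n\|\le1/16$.

Let $x\in B$ be non-zero. It generates $Z_n$, so $c(x)>0$. Let $k=\lfloor1/(Kc(x))\rfloor\ge1/(2Kc(x))$. For $0\le j\le kl$ we have $jx\in lB$, and thus $\|jtx/n\|\le1/16$. Induction on $j$ shows that $\|jtx/n\|=j\|tx/n\|$ in this range. Hence $\|tx/n\|\le1/(16kl)\le\beta_0c(x)$. ∎

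## 5 Upper bounds

If for every non-trivial facet $c$ there is a two-slope facet $\eta\le Kc$, then $\gamma(n,r)\le K$. To find $\eta$, we multiply $c$ by a large number and round it up so that Lemma 7 applies. Rounding up is too costly for the smallest coefficients, and we treat these separately.

### 5.1 Two constructions

Throughout this subsection, $c$ is a cost function on $Z_n$ with $c(r)\ge1$, and $p$ is the least prime that does not divide $n$. Given a number $K$ and an integer $t$, define

$$B=\{x:c(x)\le1/K\},\qquad U=\{x\ne0:c(x)\le1/K^2\},$$

and let $m(x)$ be the integer in $(-n/2,n/2]$ congruent to $tx$ modulo $n$. We assume that for some $\beta\ge1$,

$$K>32p\beta,\qquad K^4\ge4\beta n,\qquad|m(x)|\le\beta n\,c(x)\ \text{ for all }x\in B.\tag{4}$$

Replacing $t$ by $-t$ preserves (4) and negates $m$ on $B$.

The first construction applies when $m$ has a single sign on $U$. It lowers the coefficients on $U$ until they are proportional to $m$.

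**Lemma 11** *Assume (4). Suppose that $m$ is positive on $U$, that $m$ is not identically zero on $B$, and that $|m(r)|\le\beta n/K$. Then there is a two-slope facet $\eta\le128p\beta K\,c$.*

**Proof.** *Step 1: sums of elements of $U$.* Let $\lambda$ be the minimum of $c(x)/m(x)$ over $U$, attained at $g$. If $U$ is empty, let $\lambda=1/(\beta n)$. In both cases $\lambda\ge1/(\beta n)$. We claim that

$$c(x_1+\dots+x_k)\le\lambda\sum_im(x_i)+\frac14\quad\text{for all }x_1,\dots,x_k\in U.\tag{5}$$

We can assume $U\ne\emptyset$, and we use the usual exchange argument for group relaxations. The group $\Lambda=\{(x,i)\in Z_n\times Z:i\equiv tx\pmod n\}$ has index $n$ in $Z_n\times Z$. The subgroup generated by $(g,m(g))$ has index $n\,m(g)$ in $Z_n\times Z$, and hence index $m(g)$ in $\Lambda$. So among any $m(g)$ of the pairs $(x_i,m(x_i))$, a non-empty subfamily sums to a positive multiple of $(g,m(g))$.

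Remove such subfamilies until fewer than $m(g)$ terms remain. The removed terms sum to $jg$, where $j\ge0$ and $jm(g)\le\sum_im(x_i)$. Thus $c(jg)\le\lambda\sum_im(x_i)$. The remaining terms cost at most $m(g)/K^2\le\beta n/K^4\le1/4$. This proves (5).

*Step 2: the generator.* Let $d=\gcd(t,n)$. It divides a non-zero value of $m$ on $B$, so $d\le\beta n/K$. Hence there is a power $p^i$ such that $\theta=dp^i/n$ satisfies

$$2\beta/K<\theta\le2p\beta/K<1/16.$$

Both $t/d$ and $p^i$ are units modulo $n/d$, and every unit modulo $n/d$ lifts to a unit modulo $n$. So some generator $u$ of $Z_n$ has $m(u)=dp^i=\theta n$.

*Step 3: the coefficients.* The interval $[n\lambda K^2,\ 2n\lambda K^2]$ has length at least $K^2/\beta>64/\theta$. As $2\theta<1/8$, it contains an even integer $k_0$ such that the fractional part $\alpha$ of $k_0\theta$ lies in $[1/4,3/4]$. Let

$$t'=k_0t,\qquad\sigma=k_0/(n\lambda)\in[K^2,2K^2].$$

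Then $t'$ is even and $t'u/n\equiv\alpha\pmod1$.

For $x\in U$, let $a(x)=k_0m(x)/n=\sigma\lambda m(x)$. For the other $x\ne0$, let $a(x)$ be the least number that is at least $\sigma c(x)$ and congruent to $t'x/n$ modulo 1. In the second case $\sigma c(x)>1$. In both cases, therefore, $0<a(x)\le2\sigma c(x)$ and $a(x)\equiv t'x/n\pmod1$.

*Step 4: validity.* We verify (2) with $R_0=1/(8\theta)$, which satisfies $2<R_0<K$. Suppose that a representation $r=y+z+ju$ violates it, where $y$ is the sum of the terms in $U$ and $z$ is the sum of the other terms. Let $\mu$ be the sum of $m$ over the terms in $U$. Then $|j|/4<R_0$ and $\sigma(\lambda\mu+c(z))<R_0$, so

$$|j|\theta<1/2,\qquad\lambda\mu+c(z)<1/K.$$

If $j=0$, then (5) gives $c(r)<1/K+1/4<1$, a contradiction. So $j\ne0$, and $\|j\theta\|=|j|\theta\ge\theta$.

On the other hand, $z\in B$, and therefore

$$\mu+|m(z)|\le\beta n(\lambda\mu+c(z))\le\beta n/K.$$

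As $j\,m(u)\equiv m(r)-\mu-m(z)\pmod n$, we get $\|j\theta\|\le2\beta/K<\theta$, again a contradiction.

Lemma 7, applied with $t'$, now gives a two-slope facet

$$\eta\le4\sigma c/R_0\le64K^2\theta\,c\le128p\beta K\,c.\qquad∎$$

The second construction handles mixed signs, taking $u$ to be a common divisor of the elements of $U$. It uses primality to ensure that this $u$ generates $Z_n$.

**Lemma 12** *Assume (4). If $n$ is prime and $m$ takes both signs on $U$, then there is a two-slope facet $\eta\le20c$.*

**Proof.** The hypotheses imply that $n$ is odd and that $t$ is invertible modulo $n$. Let $d$ be the greatest common divisor of the values of $m$ on $U$, and define the generator $u$ by $tu\equiv d\pmod n$. Then $x=(m(x)/d)\,u$ for $x\in U$.

Let $\kappa_+$ and $\kappa_-$ be the minima of $d\,c(x)/|m(x)|$ over the $x\in U$ with $m(x)>0$ and with $m(x)<0$, respectively. Then $1/(\beta n)\le\kappa_\pm\le1/K^2$. We claim that

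$$c(\pm ju)\le j\kappa_\pm+1/2\quad\text{for all integers }j\ge0.\tag{6}$$

Let $\Delta=\max_{x\in U}|m(x)|\le\beta n/K^2$, and let $v$ be a multiple of $d$ with $|v|\le\Delta$. As both signs occur, $v$ is a sum of values of $m$ on $U$. Take a shortest such sum. We bound its length by a Steinitz-type reordering, as in [6]. Add a positive term when the partial sum is below $v$, and a negative term when it is above $v$. The partial sums stay in $[v-\Delta,v+\Delta]$, and they are distinct by minimality. So there are at most $2\Delta$ terms, and the corresponding elements of $U$ have total cost at most $2\Delta/K^2\le1/2$.

Now let $g$ attain $\kappa_+$, and write $jd=i\,m(g)+v$ with $i\ge0$ and $0\le v<m(g)$. As $t$ is invertible, $ju$ is the sum of $ig$ and the elements that represent $v$. Hence $c(ju)\le i\,c(g)+1/2\le j\kappa_++1/2$. The other sign is symmetric, and (6) follows.

Replacing $t$ by $-t$ if necessary, assume $\kappa_+\le\kappa_-$. Let

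$$\sigma=\frac1{2(\kappa_++\kappa_-)}\ge\frac{K^2}4,\qquad\alpha=\frac{\lceil n\sigma\kappa_+\rceil}n.$$

We have $n\sigma\kappa_+\ge K^2/(4\beta)\ge1$ and $\sigma\kappa_+\le1/4\le\sigma\kappa_-\le1/2$. Therefore

$$\sigma\kappa_+\le\alpha\le2\sigma\kappa_+,\qquad\sigma\kappa_-\le1-\alpha\le4\sigma\kappa_-.\tag{7}$$

Choose $t'$ with $t'u\equiv n\alpha\pmod n$. As $n$ is odd, we can take $t'$ even. For $x\ne0$, let $a(x)$ be the least number that is at least $\sigma c(x)$ and congruent to $t'x/n$ modulo 1. It is positive because $x$ generates $Z_n$. By (6) and (7), the left-hand side of the inequality in (2) is at least

$$\sigma\Big(\sum_ic(x_i)+c(ju)-\frac12\Big)\ge\frac\sigma2.$$

So Lemma 7 applies with $R_0=\sigma/2>2$. Let $\eta$ be the resulting facet.

For non-zero $x\notin U$ we have $\eta(x)\le4c(x)+4/\sigma\le20c(x)$. By (7), $\eta(\pm u)\le16\kappa_\pm$. For $x\in U$, subadditivity then gives $\eta(x)\le16\kappa_\pm|m(x)|/d\le16c(x)$, where the sign is that of $m(x)$. ∎

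### 5.2 Groups of prime order

**Theorem 13** *There is an absolute constant $C$ such that, for every prime $n$ and every non-trivial facet $c$ of $P(n,r)$, some two-slope facet $\eta$ satisfies $\eta\le Cn^{1/4}c$. In particular, $\gamma(n,r)\le Cn^{1/4}$.*

**Proof.** As $c(x)>0$ for $x\ne0$, finitely many primes can be handled by increasing $C$. So let $n$ be large, $\beta=\beta_0$ and $K=(4\beta n)^{1/4}$. Take $t$ from Lemma 10. Then (4) holds with $p=2$, and $m(x)\ne0$ for all $x\ne0$.

If $B=\{0\}$ or $|m(r)|>\beta n/K$, then (1) gives $f^t\le Kc$. Otherwise, if $m$ takes both signs on $U$, we apply Lemma 12. In the remaining case we can assume that $m$ is positive on $U$, and Lemma 11 gives $\eta\le256\beta Kc$. ∎

### 5.3 Groups of arbitrary order

Lemma 12 is not available for composite $n$. Instead, we increase $K$ to about $n^{1/3}$. Mixed signs can then occur only if a scaled MIR facet already suffices.

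**Theorem 14** *There is an absolute constant $C$ such that, for every $N\ge2$ and every non-trivial facet $c$ of $P(N,r)$, some two-slope facet $\eta$ satisfies $\eta\le C\,N^{1/3}(\log N)^6\,c$. In particular, $\gamma(N,r)\le CN^{1/3}\log^6N$.*

**Proof.** Let $\ell=\lceil\log_2(2N)\rceil$, $\beta=2\ell^3$ and $K=(4\beta\ell N)^{1/3}$.

We first remove the subgroups of small cost. Suppose that $c\le1/(2\ell)$ on a non-trivial subgroup $H$. Pass to the quotient by $H$, with the cost function $x+H\mapsto\min_{z\in H}c(x+z)$. No cost increases, and the cost of $r$ drops by at most $1/(2\ell)$. Repeat this as long as possible. There are fewer than $\ell$ steps, so the image of $r$ retains cost at least $1/2$. Finally, double all costs.

Keeping the names $c$ and $r$, we obtain a cost function on a quotient $Z_n$ of $Z_N$ such that $c(r)\ge1$ and

$$\text{every non-trivial subgroup contains an element of cost greater than }1/\ell.\tag{8}$$

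Two-slope facets pull back to $Z_N$. Up to a factor of 2, it therefore suffices to prove the bound for this cost function.

By (8), $c(x)\ge1/(\ell N)$ for $x\ne0$, so any scaled MIR facet is at most $\ell Nc$. We can thus assume that $N$ is large. The primes below $p$ all divide $n$, so Chebyshev's estimate gives $p=O(\log N)$. The first two conditions of (4) follow. We consider two cases.

*Case 1: $c(b)+c(b')\ge1/K$ whenever $b-b'=r$.* Lemma 8(b) with $\tau=1/K$, together with (1), gives a scaled MIR facet $f^t\le8\ell^2Kc$.

*Case 2: $r=b-b'$ with $c(b)+c(b')<1/K$.* Then $b,b'\in B$, and the subgroup $H$ generated by $B$ is non-trivial. By (8), Lemma 8(a) applies to $H$ with $\tau=1/\ell$. It gives a $t$ such that (4) holds and $m(y)\ne0$ for some $y\in B$. In addition,

$$|m(r)|\le|m(b)|+|m(b')|\le\beta n/K.$$

It remains to determine the sign of $m$ on $U$. As $m(x)\equiv tx$, we have

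$$m(z)\,x=m(x)\,z\quad\text{in }Z_n,\text{ for all }x,z.\tag{9}$$

Let $x\in U$. If $m(x)=0$, then (9) with $z=y$ shows that $x$ has order at most $|m(y)|\le\beta n/K$. Every multiple of $x$ then has cost at most $\beta n/K^3<1/\ell$, contrary to (8). So $m(x)\ne0$.

Suppose that $m(x)m(b')\le0$. Then (9) gives $|m(x)|\,b'+|m(b')|\,x=0$, that is,

$$-b'=(|m(x)|-1)\,b'+|m(b')|\,x.$$

By (4),

$$c(-b')\le2\beta n\,c(x)c(b')\le2\beta n/K^3\le1/2.$$

This gives $c(r)\le c(b)+c(-b')<1$, a contradiction. Hence $m(x)$ has the sign of $m(b')$ for all $x\in U$, and we can assume that this sign is positive.

Lemma 11 now gives a two-slope facet $\eta\le128p\beta Kc$. Since $p\beta K=O(N^{1/3}\log^{16/3}N)$, the theorem follows. ∎

## 6 Concluding Remarks

We have shown that the approximation factor of the two-slope facets of $P(n,r)$ is $\Theta(n^{1/4})$ for prime $n$, and that its worst-case exponent over all $n$ is $1/3$. The lower bounds apply to every procedure that produces two-slope facets of $P(n,r)$, regardless of the number of rounding steps it uses.

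Theorem 3 also limits the effect of refining the grid, as is done in [3, 12]. Fix $q$, let $n$ be a large multiple of $q$, and take $r$ as in that theorem. To approximate $P(n,r)$ within a factor smaller than $q/8$ by restrictions of two-slope facets, one needs cyclic groups of order greater than $n^2/q^3$.

We do not know whether the logarithmic factor in Theorem 14 can be removed. It would also be interesting to find the corresponding exponents for facets with three slopes. Our lower bounds do not extend directly to these, because they rely on Lemma 2(a).
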